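# THE PRICE OF ROUNDING IN GENERALIZED CYCLE INEQUALITIES: TIGHT BOUNDS FOR LINEAR FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Schulz associate two valid inequalities of the transitive packing polytope with an odd cycle of two-element edges. A transitive element that occurs $\nu$ times has weight $\lceil \nu/2\rceil$ in the generalized cycle inequality and weight $\nu$ in its weak version. Their polynomial time separation theorem for cycles concerns the weak version. We determine how much of the difference a linear program can enforce. Let the weight be $\nu-\alpha\lfloor \nu/2\rfloor$, where $0\le\alpha<1$, and put $\lambda=\alpha/(1-\alpha)$. Every instance with $n$ nodes has an explicit relaxation of size $n^{O(1+\lambda\log n)}$ that implies all these inequalities. Conversely, consider the clique partitioning or transitive acyclic subdigraph polytope of the complete graph or digraph on $n$ vertices. If $\lambda\le n^{\delta}$, where $\delta>0$ is an absolute constant, then every linear extended formulation of such a relaxation has size $n^{\Omega(1+\lambda\log n)}$. For these polytopes, polynomial size is therefore attainable exactly when $\alpha=O(1/\log n)$, and every fixed $\alpha\in(0,1)$ costs $n^{\Theta(\log n)}$. The bounds are unconditional.

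**Key words.** transitive packing, clique partitioning, generalized cycle inequality, extended formulation, separation, conical junta

**AMS subject classifications.** 90C57, 90C27, 68Q17

## 1. Introduction.

Odd cycles are a convenient source of cutting planes. For the node packing polytope, a single linear program of polynomial size implies all odd cycle inequalities [16]. Müller and Schulz [13] carried these inequalities over to the *transitive packing problem*

$$
\begin{aligned}
\text{maximize}\quad & cx\\
\text{subject to}\quad & x(H)-x(\mathrm{tr}(H))\le |H|-1\quad\text{for all } H\in\mathcal H,\\
& x\in\{0,1\}^N .
\end{aligned}\tag{1.1}
$$

Here $(N,\mathcal H)$ is a hypergraph, and $\mathrm{tr}(H)\subseteq N\setminus H$ is the set of *transitive elements* of the edge $H$. The model includes clique partitioning [7] and the transitive acyclic subdigraph problem [12].

In this setting, several edges of a cycle may share a transitive element. Let $C$ be the node set of an odd cycle of $k$ two-element edges whose transitive elements lie outside $C$. Let $\nu(u)$ count the edges of the cycle that have $u$ as a transitive element. For $0\le\alpha\le1$, consider

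$$
x(C)-\sum_{u\in N\setminus C}\Big(\nu(u)-\alpha\Big\lfloor \frac{\nu(u)}2\Big\rfloor\Big)x_u\le\frac{k-1}{2}.\tag{1.2}
$$

For $\alpha=1$, this is the generalized $(k,2)$-cycle inequality of [13, Theorem 4.2]. For $\alpha=0$, it is the weak inequality of [13, Lemma 4.7], which gains nothing from repetitions. The other cases are convex combinations of these two. By [13, Theorem 6.1], a class of valid inequalities containing the weak ones can be separated in polynomial time. We ask how far $\alpha$ can be raised, and at what cost.

For linear formulations, with arbitrary auxiliary variables, we answer this question up to a constant factor in the exponent. Section 2 fixes the terminology. In section 3, we construct a formulation of size $n^{O(1+\lambda\log n)}$, where $\lambda=\alpha/(1-\alpha)$. It extends the separation theorem of [13] to $\alpha=O(1/\log n)$, and in quasi-polynomial time to every fixed $\alpha<1$. Section 4 contains the combinatorial core of the matching lower bound, and section 5 transfers it to special polytopes. For the clique partitioning and transitive acyclic subdigraph polytopes on $n$ vertices, the outcome is as follows, with an absolute constant $\delta>0$.

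| Value of $\alpha$ | Smallest size of a relaxation implying all inequalities (1.2) |
|---|---|
| $0\le\alpha\le 1/2$ | $n^{\Theta(1+\alpha\log n)}$ |
| $\alpha=1-\varepsilon$ with $n^{-\delta}\le\varepsilon\le1/2$ | $n^{\Theta(\varepsilon^{-1}\log n)}$ |
| $\alpha=1$ | at least $2^{n^{\delta}}$ |

The lower bounds use only cycles in which no transitive element occurs more than twice. Thus lowering the weight of a repeated element from $2$ to $1.99$ already rules out polynomial size. We also show that the restriction to two-element edges is needed, even for the weak inequalities.

The separation theorem of [13] rests on the work of Caprara and Fischetti [1] on $\{0,\frac12\}$-cuts. Letchford [10] obtained related algorithms from disjunctive arguments. Separating all $\{0,\frac12\}$-cuts is NP-hard, even for binary programs [11], but this does not exclude a tractable larger class. Rothvoss's theorem on the matching polytope [14] shows that $\{0,\frac12\}$-closures can need formulations of exponential size. The last row of the table is therefore to be expected, and our contribution lies in the first two. Eisenbrand, Fiorini, Rohwedder, and Wei [3] recently gave quasi-polynomial formulations that approximate Gomory closures of packing problems, whereas the negative coefficients are the issue here. We know of no earlier bound for (1.2) with $0<\alpha<1$.

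Several of our tools are borrowed. The formulation is of Sherali–Adams type [15]. Its analysis uses the binary search of Karchmer and Wigderson [9], whose communication games were related to extended formulations in [4, 5, 8]. Deriving size bounds from degree bounds goes back to Chan, Lee, Raghavendra, and Steurer [2], and we use the junta theorem of Göös, Lovett, Meka, Watson, and Zuckerman [6] for this step. The plan of section 4, to show that a short certificate must overestimate some large slack, follows [5, 14].

## 2. Discounted cycle inequalities.

As in [13], we call $(N,\mathcal H,\mathrm{tr})$ an *extended hypergraph* and assume that every edge has at least two nodes. The convex hull of the solutions to (1.1) is denoted by $P_{\rm TP}$. It contains the origin and the unit vectors, so it is full dimensional. Logarithms are to base 2, and $\lambda:=\alpha/(1-\alpha)$ throughout.

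**DEFINITION 2.1.** *Let $k\ge3$ be odd, let $C=\{v_0,\dots,v_{k-1}\}$ consist of $k$ distinct nodes, and put $v_k:=v_0$. Assume that $e_i:=\{v_{i-1},v_i\}\in\mathcal H$ and $\mathrm{tr}(e_i)\cap C=\emptyset$ for $i=1,\dots,k$. With $\nu(u):=|\{i:u\in \mathrm{tr}(e_i)\}|$, we call* (1.2) *an* $\alpha$-discounted cycle inequality.

**DEFINITION 2.2.** *An* $\alpha$-relaxation *is a polytope $K$ with $P_{\rm TP}\subseteq K\subseteq[0,1]^N$ that satisfies all $\alpha$-discounted cycle inequalities. Its* size *is the least number of inequalities in a linear system whose solution set projects onto $K$.*

An $\alpha$-relaxation is also an $\alpha'$-relaxation for every $\alpha'\le\alpha$. Its size is at least its dimension $|N|$. Two examples will accompany us.

*The clique partitioning polytope.* The nodes are the edges of the complete graph on $n$ vertices. Any two edges $\{u,v\},\{v,w\}$ form a member of $\mathcal H$, with transitive element $\{u,w\}$. The transitive packings correspond to the partitions of the vertex set.

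*The transitive acyclic subdigraph polytope.* The nodes are the arcs of the complete digraph on $n$ vertices. Any two arcs $(u,v),(v,w)$ form a member of $\mathcal H$, with transitive element $(u,w)$ if $u\ne w$. The transitive packings are the strict partial orders. The cases $\alpha=1$ and $\alpha=0$ are the two classes in [13, Lemma 7.1].

Both of our bounds reduce to statements about binary strings. A *string of length $L$* is a 0/1 sequence $X=(X_0,\dots,X_L)$ with $X_0=1$ and $X_L=0$. Its positions $0,\dots,L$ are *sites*, and *slot* $i$ lies between sites $i-1$ and $i$. Slot $i$ is a *change* if $X_{i-1}\ne X_i$. A change is an *ascent* if $X_i=1$ and a *descent* otherwise. A string with $a$ ascents has $2a+1$ changes.

On a finite product space, a *$d$-conjunction* is the indicator function of an assignment to at most $d$ coordinates. A *conical $d$-junta* is a nonnegative linear combination of $d$-conjunctions.

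## 3. An explicit formulation.

This section establishes the upper bound.

**THEOREM 3.1.** *Let $0\le\alpha<1$. Every extended hypergraph with $n$ nodes has an $\alpha$-relaxation of size $n^{O(1+\lambda\log n)}$. Given the two-element edges and their transitive elements, a linear system for it can be written down within the same time bound.*

Let $\Omega$ be the product space with a coordinate $x_u\in\{0,1\}$ for each node $u$ and a coordinate $\xi_e\in\mathrm{tr}(e)\cup\{*\}$ for each two-element edge $e$. A transitive packing $S$ gives a point of $\Omega$ as follows. Take $x=\chi^S$, let $\xi_e$ be an element of $S\cap\mathrm{tr}(e)$ if $e\subseteq S$, and let $\xi_e=*$ otherwise. This point avoids the following *forbidden patterns*:

- $\xi_e=*$, and $x_v=1$ for both $v\in e$;
- $\xi_e=u\neq *$, and $x_v=0$ for some $v\in e\cup\{u\}$.

For $d\ge7$, consider the linear functionals $E$ on the span of the $d$-conjunctions such that $E1=1$, $E\varphi\ge0$ for every $d$-conjunction $\varphi$, and $E\varphi=0$ for every conjunction describing a forbidden pattern. Let $K_d$ be the set of resulting vectors $(Ex_u)_{u\in N}$.

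The $d$-conjunctions that use neither the value $0$ nor the value $*$ form a basis of this span. In that basis, the conditions on $E$ are an explicit linear system of size $n^{O(d)}$. Evaluation at a transitive packing is feasible, so $P_{\rm TP}\subseteq K_d\subseteq[0,1]^N$.

We will use the following rule repeatedly. If $\psi$ depends on at most $d$ coordinates, and is nonnegative on all assignments to them that contain no forbidden pattern, then $E\psi\ge0$.

Fix a cycle as in Definition 2.1. Each point of $\Omega$ determines a string of length $k$ by

$$X_i:=1+i+x_{v_0}+x_{v_i}\pmod 2 .$$

Slot $i$ is a change if and only if $x_{v_{i-1}}=x_{v_i}$. Let $a$ be the number of ascents.

Call $(i,u)$ an *occurrence* of $u$ if $u\in\mathrm{tr}(e_i)$, and let $y_{iu}$ be the indicator of $\xi_{e_i}=u$. Group the occurrences of each $u$ into $\lfloor\nu(u)/2\rfloor$ pairs and at most one single occurrence. A pair $\pi=\{(i,u),(j,u)\}$ is *active* if $y_{iu}=y_{ju}=1$ and both $i$ and $j$ are changes. Let $c_\pi$ be the indicator of this event, and put $c:=\sum_\pi c_\pi$. At any point of $\Omega$, a slot belongs to at most one active pair.

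**LEMMA 3.2.** *If $E(a-\alpha c)\ge0$, then $(Ex_u)_{u\in N}$ satisfies* (1.2).

*Proof.* Let $n_1$ and $n_0$ count the edges of the cycle on which $x$ is identically 1 and identically 0, respectively. Then $2x(C)=k+n_1-n_0$ and $n_0+n_1=2a+1$. Hence $(k-1)/2-x(C)=a-n_1$. The forbidden patterns give $En_1=\sum_{(i,u)}Ey_{iu}$. The slack of (1.2) therefore equals

$$
Ea+\sum_{(i,u)\text{ single}}E(x_u-y_{iu})+\sum_{\pi=\{(i,u),(j,u)\}}E\big((2-\alpha)x_u-y_{iu}-y_{ju}\big).
$$

In the absence of forbidden patterns, $x_u\ge y_{iu}$ and $(2-\alpha)x_u-y_{iu}-y_{ju}\ge-\alpha c_\pi$. Each of these inequalities involves at most seven coordinates. Thus the slack is at least $E(a-\alpha c)$. □

For large $\alpha$, we locate changes by repeated binary search.

**LEMMA 3.3.** *Let $r:=\lceil 1/(2-2\alpha)\rceil$. If $d\ge r(\lceil\log k\rceil+4)+7$, then $E(a-\alpha c)\ge0$.*

*Proof.* Call a change *lone* if it belongs to no active pair, and let $\ell_i$ indicate that slot $i$ is a lone change. This can be decided by reading at most six coordinates adaptively, so $\ell_i$ is a conical 6-junta. Counting changes gives

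$$
2(a-\alpha c)=\sum_i\ell_i+2(1-\alpha)\sum_\pi c_\pi-1 .\tag{3.1}
$$

Consider the following decision tree. It reads $x_{v_0}$ and then performs at most $r$ rounds. At the start of a round, the changes found so far form active pairs, so an odd number of changes remain. The parity of the number of changes between two sites is determined by the values at those sites. Hence binary search finds a new change with at most $\lceil\log k\rceil$ queries. Four more queries either show that this change is lone, in which case the tree stops, or reveal a new active pair.

Let $\varphi$ be the conjunction belonging to a leaf. Either $\varphi\ell_i=\varphi$ for some $i$, or $\varphi c_\pi=\varphi$ for $r$ pairs $\pi$. When (3.1) is multiplied by $\varphi$, these terms absorb $-\varphi$, and a conical $d$-junta remains. The leaf conjunctions sum to 1, which proves the claim. □

For small $\alpha$, even one complete binary search is too expensive. We cut the search tree into bands and treat each band separately.

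**LEMMA 3.4.** *Let $g,h$ be positive integers with $2^{gh}\ge k$. If $d\ge2h+11$, then $Ec\le(g+1)Ea$.*

*Proof.* Pad the string with zeros to length $2^{gh}$, and consider the binary tree of dyadic intervals of slots. For an interval $I$, let $\Delta_I$ be the value of $X$ at its left end minus the value at its right end. Say that $I$ *descends* if $\Delta_I=1$. A descending interval that is not a leaf has exactly one descending child. Let $A_i$ and $D_i$ indicate that slot $i$ is an ascent and a descent, respectively.

Fix $\gamma\in\{1,\dots,g\}$. Let $T$ range over the intervals at depth $(\gamma-1)h$, and $I$ over those at depth $\gamma h$. Let $G_I$ indicate that $I$ and its $h$ nearest ancestors all descend. This depends on at most $h+2$ sites. Moreover, $G_I\Delta_I=G_I$ and

$$\sum_{I\subseteq T}G_I=\max\{\Delta_T,0\}.\tag{3.2}$$

Write $G_i^\gamma:=G_I$ for $i\in I$. Telescoping within each $I$ gives

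$$
\sum_i(D_i-A_i)(1-G_i^\gamma)=\sum_I(\Delta_I-G_I)=\sum_T\min\{\Delta_T,0\}.
$$

With $B_i^\gamma:=D_i(1-G_i^\gamma)$, it follows that

$$\sum_iEB_i^\gamma\le\sum_iE\big(A_i(1-G_i^\gamma)\big)\le Ea .\tag{3.3}$$

Now let $\pi=\{(i,u),(j,u)\}$ be a pair. For some $\gamma$, the slots $i$ and $j$ lie in the same $T$ but in different intervals $I$. Then $G_i^\gamma G_j^\gamma=0$ by (3.2), and so

$$c_\pi\le y_{iu}(A_i+B_i^\gamma)+y_{ju}(A_j+B_j^\gamma).$$

This inequality involves at most $2h+11$ coordinates. Each occurrence lies in at most one pair. Also, $\sum_uE(y_{iu}\psi)\le E\psi$ whenever $\psi$ is one of the functions $A_i$, $B_i^\gamma$. Summing over the pairs gives $Ec\le Ea+\sum_\gamma\sum_iEB_i^\gamma$, and (3.3) completes the proof. □

*Proof of Theorem* 3.1. By Lemma 3.2, it suffices to obtain $E(a-\alpha c)\ge0$ for all cycles with $d=O(1+\lambda\log n)$. For $\alpha=0$, take $d=7$. For $0<\alpha\le1/2$, apply Lemma 3.4 with $g:=\lfloor1/\alpha\rfloor-1\ge1/(3\alpha)$ and $h:=\lceil(\log n)/g\rceil\le1+3\alpha\log n$. For $\alpha>1/2$, apply Lemma 3.3, in which $r\le2\lambda$. □

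Linear programming decides whether a point lies in $K_d$, and Farkas's lemma supplies a separating inequality if it does not. This gives the following extension of [13, Theorem 6.1].

**COROLLARY 3.5.** *Let $0\le\alpha<1$. Given an extended hypergraph as in Theorem* 3.1 *and a point $y\in\mathbb Q^N$, one can either confirm that $y$ satisfies all $\alpha$-discounted cycle inequalities or find a valid inequality for $P_{\rm TP}$ that $y$ violates. The running time is polynomial in $n^{1+\lambda\log n}$ and the encoding length of $y$.*

## 4. A lower bound for conical juntas.

We now show that the degree used in section 3 has the right order of magnitude.

**DEFINITION 4.1.** *A* slot system of length $L$ *is a family of disjoint pairs of slots from $\{1,\dots,L\}$, in which each paired slot is declared to be of ascent type or of descent type. A pair is* active *in a string $X$ if each of its slots is a change of the declared type. If $X$ has $a(X)$ ascents and $c(X)$ active pairs, we put*

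$$f_\alpha(X):=a(X)-\alpha c(X).$$

We regard $f_\alpha$ as a function of the bits $X_1,\dots,X_{L-1}$.

**THEOREM 4.2.** *Let $M$ be a positive integer, and let $0<\alpha<1$ satisfy $\alpha M\ge10$ and $\lambda\le2^M$. There is a slot system of length $L$, with $2^M\le L\le2^{O(M)}$, that has the following property. Every conical $d$-junta $h$ with $|h(X)-f_\alpha(X)|\le\alpha/16$ for all strings $X$ satisfies $d\ge\lambda M/540$.*

We associate a string with every subcube of a cube of dimension about $(1+\lambda)M$, up to a constant factor. On a subcube of dimension $j$, the value of $f_\alpha$ is about the number $2^j$ of its points. A junta of small degree, however, collects weight $\Omega(\alpha)$ on average from each of its $j2^{j-1}$ edges.

### 4.1. The slot system.

Put

$$r:=1+\lfloor\lambda/8\rfloor,\qquad D:=rM,\qquad R:=2^{11}D,\qquad j:=\lceil9/\alpha\rceil .$$

Then $j\le10/\alpha\le D$. Since $(1-\alpha)\lambda=\alpha$ and $r\ge(1+\lambda)/9$, we have

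$$(1-\alpha)(r-1)\le\alpha/8,\qquad \alpha r\ge\lambda/9 .\tag{4.1}$$

If $r\ge2$, then $\alpha\ge8/9$ and hence $j\le11$.

Consecutive slots are grouped into *blocks*, consecutive blocks into *tracks*, and consecutive tracks into *stages* $1,\dots,r$. Stage 1 has one track, and every later stage has $R$ tracks. A track contains one block for each node of the complete binary tree of depth $M$. These blocks are arranged recursively in the order left subtree, root, right subtree. Outside stage 1, they are preceded by an *entry block*. The blocks contain the following slots, in any order.

1. The block of an inner node consists of one unpaired slot.
2. For each leaf block of a stage $i<r$ and each track of stage $i+1$, there is a *relay pair*. It has a slot of descent type in the leaf block and a slot of ascent type in the entry block of that track.
3. Each leaf block of stage $r$ has one unpaired slot. For any two such blocks, there is also a pair of slots of descent type, one in each block.

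There are at most $rR2^{M+1}$ blocks, each with at most $R2^M$ slots. Since $r\le2^M$, the length $L$ is as claimed.

### 4.2. Strings associated with subcubes.

Let $Q$ be a subcube of $\{0,1\}^D$ of dimension at most $j$. A *routing* of $Q$ assigns, for each $i$, distinct tracks of stage $i$ to the distinct prefixes of length $(i-1)M$ of the points of $Q$. Thus a point $w\in Q$ *uses* one track in each stage, and the next $M$ bits of $w$ *select* a leaf of this track. The leaf block selected in stage $r$ is the *terminal block* of $w$. Subcubes of $Q$ inherit its routing.

Given a routing, let $X(Q)$ be the string whose changes are:

- for each $w\in Q$ and $i<r$, both slots of the relay pair that joins the leaf selected by $w$ in stage $i$ to the track used by $w$ in stage $i+1$;
- the unpaired slot in the terminal block of each $w\in Q$;
- the slot of each inner node that has selected leaves below both children.

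There are $|Q|-1$ changes of the third kind. Exactly one of them lies between any two consecutive selected leaves of a track. Consequently, the changes in leaf blocks are descents, and all other changes are ascents.

If $Q$ uses $m$ tracks outside stage 1, then $a(X(Q))=|Q|-1+m$ and $c(X(Q))=m$. As $m\le(r-1)|Q|$, it follows from (4.1) that

$$f_\alpha(X(Q))\le|Q|-1+\alpha|Q|/8.\tag{4.2}$$

In particular, $f_\alpha(X(w))\le\alpha/8$ for a single point $w$.

For an edge $e=\{w,w'\}$ of the cube, we define a second string $X^*(e)$. It arises from $X(e)$ by moving the descents in the two terminal blocks to the pair of slots joining these blocks. Then

$$f_\alpha(X^*(e))=f_\alpha(X(e))-\alpha .\tag{4.3}$$

Say that a site is *inside* an interval of slots if both adjacent slots belong to the interval. The strings $X(e)$ and $X^*(e)$ differ only inside the two terminal blocks.

Each coordinate $t$ of a point $w$ chooses a child of some inner node in a track used by $w$. Let the *zone* $Z_t(w)$ consist of the block of this node and all blocks in the subtree of the other child. The zones $Z_1(w),\dots,Z_D(w)$ are pairwise disjoint intervals.

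For a subcube $F\subseteq Q$, let $\mathcal I(F,Q)$ consist of the following intervals:

- the zones $Z_t(w)$ with $w\in F$ and $t$ free in $Q$ but not in $F$;
- the tracks used by $Q$ but not by $F$.

**LEMMA 4.3.** (i) *The strings $X(Q)$ and $X(F)$ agree at every site that is not inside a member of $\mathcal I(F,Q)$.*

(ii) *The terminal block of each point of $Q\setminus F$ is contained in a member of $\mathcal I(F,Q)$.*

*Proof.* Consider a track used by $F$, and in it the paths from the root to the leaves selected by $F$. Since the routing is injective, all points of $Q$ that use this track have the same prefix. Hence any further leaf selected by $Q$ branches off these paths at a coordinate that is free in $Q$ but not in $F$. It therefore lies in a zone from $\mathcal I(F,Q)$. All other tracks used by $Q$ belong to $\mathcal I(F,Q)$, so (ii) follows.

Each of these zones consists of a node on the paths and a subtree hanging off them. Thus distinct zones from $\mathcal I(F,Q)$ are disjoint and contain no change of $X(F)$. Such a zone contains one change of $X(Q)$ at its node and an odd number in its subtree. A track used by $Q$ but not by $F$ also contains an even number of changes of $X(Q)$.

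Outside all these intervals, the two strings have the same changes. The value at a site is determined by the parity of the number of changes to its left, which proves (i). □

### 4.3. Counting edges.

*Proof of Theorem* 4.2. Write $h$ as a weighted sum of $d$-conjunctions. For a routed edge $e=\{w,w'\}$, let $\mathcal C_e$ be the set of those conjunctions that accept $X(e)$ and reject $X^*(e)$, $X(w)$, and $X(w')$. By (4.2) and (4.3), their total weight is at least

$$
h(X(e))-h(X^*(e))-h(X(w))-h(X(w'))\ge\alpha-2\cdot\frac\alpha8-4\cdot\frac{\alpha}{16}=\frac\alpha2 .\tag{4.4}
$$

Let $Q$ be a routed subcube of dimension $j$, and let $e$ be an edge of $Q$. Let $\mathcal C_e(Q)$ consist of the members of $\mathcal C_e$ that read no site inside a member of $\mathcal I(e,Q)$. By Lemma 4.3(i), all of them accept $X(Q)$.

We claim that the sets $\mathcal C_e(Q)$ are disjoint for distinct edges of $Q$. Suppose that $\varphi\in\mathcal C_e(Q)\cap\mathcal C_{e'}(Q)$ with $e=\{w,w'\}\ne e'$. Since $\varphi$ distinguishes $X(e)$ from $X^*(e)$, it reads a site inside the terminal block of an end of $e$, say $w$. Lemma 4.3(ii), applied to $e'$, gives $w\in e'$. The direction $t$ of $e$ is therefore not free in $e'$, and $Z_t(w)\in\mathcal I(e',Q)$.

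A track used by $w'$ but not by $w$ belongs to a prefix of $w'$ that includes coordinate $t$. No point of $e'$ has this prefix, so the track also belongs to $\mathcal I(e',Q)$. We have shown that $\mathcal I(\{w\},e)\subseteq\mathcal I(e',Q)$. Lemma 4.3(i) now gives $\varphi(X(w))=\varphi(X(e))=1$. This contradicts $\varphi\in\mathcal C_e$ and proves the claim. Consequently,

$$h(X(Q))\ge\sum_{e\text{ edge of }Q}\operatorname{weight}(\mathcal C_e(Q)).\tag{4.5}$$

Now choose uniformly at random a subcube $Q$ of dimension $j$, then a routing of $Q$, and then an edge $e$ of $Q$. Condition on $e$ and its inherited routing, which fixes $\mathcal C_e$. The inherited routing is uniform whichever $Q\supseteq e$ was chosen. Hence the other $j-1$ free coordinates of $Q$ form a uniform subset of the remaining $D-1$ coordinates, and the routing is extended uniformly.

A given site is inside at most one zone of each end of $e$, and inside at most one track. Each of these zones belongs to $\mathcal I(e,Q)$ with probability at most $(j-1)/(D-1)\le j/D$. The track of stage 1 never belongs to $\mathcal I(e,Q)$. Any later track does so with probability at most $2^j/R\le1/D$. Thus each member of $\mathcal C_e$ lies in $\mathcal C_e(Q)$ with probability at least $1-3jd/D$.

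Assume that $3jd/D<1/2$. Taking expectations in (4.5) and using (4.4), we find that the expected value of $h(X(Q))$ exceeds

$$j2^{j-1}\cdot\frac\alpha2\cdot\frac12\ge\frac98\,2^j .$$

But (4.2) gives $h(X(Q))\le2^j-1+\alpha2^j/8+\alpha/16<\frac98\,2^j$ for every $Q$, a contradiction. Hence, by (4.1),

$$d\ge\frac{D}{6j}\ge\frac{\alpha rM}{60}\ge\frac{\lambda M}{540}.\qquad\square$$

## 5. Special polytopes.

We can now show that Theorem 3.1 is best possible for both examples of section 2.

**THEOREM 5.1.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$. Consider the clique partitioning polytope of the complete graph, or the transitive acyclic subdigraph polytope of the complete digraph, on $n$ vertices. If $0\le\alpha<1$ and $\lambda\le n^\delta$, then the smallest size of an $\alpha$-relaxation is*

$$n^{\Theta(1+\lambda\log n)},$$

*with absolute implied constants. Every $1$-relaxation has size at least $2^{n^\delta}$. The lower bounds remain true if* (1.2) *is required only for cycles with $\nu(u)\le2$ for all $u$.*

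The proof uses two known results. The first is the easy direction of Yannakakis's factorization theorem.

**LEMMA 5.2** (see [16]). *Let $K$ be a polytope of size $s$. For any finite sets of points in $K$ and of inequalities valid for $K$, the matrix of slacks is a sum of at most $s+1$ nonnegative matrices of rank one.*

For $p,q\in(\{0,1\}^b)^m$, let $G(p,q)\in\{0,1\}^m$ have the entries $\langle p_i,q_i\rangle\bmod2$. A *rectangle* is a product set $A\times B$ of pairs $(p,q)$. For $z\in\{0,1\}^m$, let $\mathrm{acc}_{A\times B}(z)$ be the fraction of $G^{-1}(z)$ that lies in $A\times B$.

**LEMMA 5.3** (the junta theorem of [6]). *There is a constant $\kappa>0$ with the following property. Let $m$ be sufficiently large, $b\ge100\log m$, and $d\ge1$. For every rectangle $A\times B$, there is a conical $d$-junta $h$ such that*

$$|\mathrm{acc}_{A\times B}(z)-h(z)|\le2^{-\kappa b}h(z)+2^{-\kappa db}\quad\text{for all } z\in\{0,1\}^m .$$

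To apply these results, we realize $f_\alpha\circ G$ as a matrix of slacks.

**LEMMA 5.4.** *Let a slot system of length $L\ge2$ be given, let $b\ge1$, and let $n\ge16L2^{4b}$. For either polytope in Theorem* 5.1, *there are cycles $C_p$ and transitive packings $S_q$, indexed by $p,q\in(\{0,1\}^b)^{L-1}$, with the following properties. Each $C_p$ satisfies Definition* 2.1 *with $\nu(u)\le2$ for all $u$. The slack of its $\alpha$-discounted inequality at $S_q$ is $f_\alpha(G(p,q))$.*

*Proof.* We build a digraph $\Gamma$. For clique partitioning, its orientation is ignored.

Site $i$ is represented by the $2^b$ vertices $(i,\sigma)$, $\sigma\in\{0,1\}^b$, if $0<i<L$. Sites $0$ and $L$ have one representative each, and a *closing arc* leads from the latter to the former.

For each unpaired slot $i$ and each choice of representatives of sites $i-1$ and $i$, join these by a new dipath with arcs numbered $1,\dots,8$.

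For each pair of slots and each choice of representatives of the sites adjacent to them, add two such dipaths, one for each slot. The *pivot* of such a path is the head of arc 3 if the slot has descent type, and the head of arc 4 if it has ascent type. Identify the predecessors of the two pivots into one vertex $s$, and their successors into one vertex $t$. We say that $s$, $t$, and the two pivots form a *diamond*. Altogether, $\Gamma$ has at most $16L2^{4b}$ vertices. We add isolated vertices to reach $n$.

Call the representatives of sites and the vertices $s,t$ *hubs*. Apart from the closing arc, $\Gamma$ consists of internally disjoint paths of length at least two between distinct hubs. None of these paths joins the ends of the closing arc. Two of them that have length two share both ends only in a diamond. Hence the underlying graph is simple and triangle-free, and its only 4-cycles are the diamonds.

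The vector $p$ chooses the representatives $(i,p_i)$, and thereby one path for each slot. Together with the closing arc, these paths form a closed trail $C_p$ of $k=8L+1$ distinct arcs. Consecutive arcs of the trail form edges of $\mathcal H$, whose transitive elements are the 2-chords of the trail. No 2-chord belongs to $\Gamma$, since $\Gamma$ is triangle-free. A repeated 2-chord yields a 4-cycle. Thus the chords $(s,t)$ of the diamonds on $C_p$ have multiplicity two, and all other chords have multiplicity one.

The vector $q$ gives $(i,\sigma)$ the color $\langle\sigma,q_i\rangle\bmod2$. The representatives of sites $0$ and $L$ receive colors 1 and 0. A diamond is *active* if, on each of its two paths, the colors of the ends form a change of the declared type. On every path we choose arcs according to the following table. The closing arc is not chosen.

| Colors of the ends | No active diamond on the path | Active diamond on the path |
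|---|---|---|
| $(1,1)$ | 1, 3, 5, 7 | not possible |
| $(0,0)$ | 2, 4, 6, 8 | not possible |
| $(1,0)$ | 1, 3, 5, 7 | 1, 3, 4, 6, 8 |
| $(0,1)$ | 2, 4, 6 | 2, 4, 5, 7 |

Arc 1 is chosen only if its tail has color 1, and arc 8 only if its head has color 0. Hence two consecutive arcs of any trail $C_p$ are both chosen only at a pivot of an active diamond.

No chosen arc joins two hubs or leaves an active diamond in either direction. Outside the active diamonds, a vertex that is not a hub meets at most one chosen arc. The components formed by the chosen arcs are therefore stars, possibly trivial, and active diamonds. For clique partitioning, let $S_q$ be the partition into these components. In the directed case, let $S_q$ be the transitive closure of the chosen arcs. This closure is acyclic and stays within the components.

Any two vertices of a component are joined by at most two chosen arcs. Since $\Gamma$ is triangle-free, an arc of $\Gamma$ belongs to $S_q$ only if it was chosen.

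Suppose next that a 2-chord of $C_p$ belongs to $S_q$. Its ends are joined by two chosen arcs. Either these are the consecutive trail arcs defining the chord, or they form a 4-cycle with those arcs. In both cases, the chord is the chord $(s,t)$ of an active diamond. Conversely, the chord $(s,t)$ of each active diamond belongs to $S_q$.

The colors along $C_p$ form the string $X=(1,G(p,q),0)$. By the table, $S_q$ contains $4L-a(X)+2c(X)$ arcs of $C_p$. The slack of (1.2) is thus

$$4L-\big(4L-a(X)+2c(X)\big)+(2-\alpha)c(X)=f_\alpha(X).\qquad\square$$

*Proof of Theorem* 5.1. The upper bound follows from Theorem 3.1, since $|N|\le n^2$.

For the lower bound, we use the slot system of Theorem 4.2, with $M$ chosen below. Let $b$ be the least integer with $b\ge100\log L$ and $2^{\kappa b}\ge128L^2$. Then $b\ge M$, and $16L2^{4b}\le2^{c_1M}$ for an absolute constant $c_1$. Put $M:=\lfloor(\log n)/c_1\rfloor$ and $\delta:=1/(2c_1)$. For large $n$, we have $M\ge20$ and $\lambda\le n^\delta\le2^M$.

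If $\lambda M<2160$, the trivial lower bound $|N|$ suffices. Otherwise $\alpha M\ge\frac12\min\{\lambda,1\}M\ge10$, so Theorem 4.2 and Lemma 5.4 apply. Put $d:=\lceil\lambda M/540\rceil-1$.

Let $K$ be an $\alpha$-relaxation of size $s$. By Lemmas 5.2 and 5.4,

$$f_\alpha(G(p,q))=\sum_{i}U_i(p)V_i(q),$$

with at most $s+1$ nonzero terms and $U_i,V_i\ge0$. Scale each term so that $\max U_i=1$. Since $f_\alpha\le L$, we then have $V_i\le L$. Decomposing $U_i$ and $V_i$ into their level sets writes $f_\alpha\circ G$ as a nonnegative combination of indicators of rectangles, of total weight at most $(s+1)L$.

Average this identity over $G^{-1}(z)$, and apply Lemma 5.3 to each rectangle. We obtain a conical $d$-junta $h$ with

$$|f_\alpha-h|\le\frac{h}{128L^2}+(s+1)L2^{-\kappa db}.$$

Suppose that the last term is at most $1/(32L)$. Then $h\le4L$, and so $|f_\alpha-h|\le1/(16L)\le\alpha/16$. Since $d<\lambda M/540$, this contradicts Theorem 4.2. Therefore

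$$s+1>\frac{2^{\kappa db}}{32L^2}\ge2^{\kappa(d-1)b}\ge2^{\kappa\lambda M^2/1080}=n^{\Omega(\lambda\log n)}.$$

Finally, a 1-relaxation is an $\alpha$-relaxation for the value of $\alpha$ with $\lambda=n^\delta$. Only the cycles $C_p$ were used, which gives the last assertion. □

**COROLLARY 5.5.** *For either polytope in Theorem* 5.1 *and any function $\alpha=\alpha(n)\in[0,1]$, there are $\alpha$-relaxations of polynomial size if and only if $\alpha=O(1/\log n)$.*

Besides taking $\alpha=0$, Theorem 6.1 of [13] requires the edges of the cycle to have two elements. For linear formulations, this requirement cannot be relaxed either.

**COROLLARY 5.6.** *There are arbitrarily large hypergraphs $(N,\mathcal H)$, with edges of at most three nodes and no transitive elements, that have the following property. Every polytope $K$ with $P_{\rm TP}\subseteq K\subseteq[0,1]^N$ that satisfies all weak generalized $(k,2)$-cycle inequalities of* [13, Lemma 4.7] *has size $2^{|N|^{\Omega(1)}}$.*

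*Proof.* Take the digraph $\Gamma$ used above for $\lambda=n^\delta$. Let $N$ consist of its arcs and its diamonds. Any two consecutive arcs of a trail $C_p$ form an edge. If they meet at a pivot, we add the corresponding diamond to this edge as a third node. For each $q$, the chosen arcs together with the inactive diamonds contain no edge.

Let $W_p$ be the set of diamonds on $C_p$. Each lies in two edges of the cycle, so $C_p\cup W_p$ supports a generalized $(k,2)$-cycle. Its weak inequality is

$$x(C_p)-\sum_{u\in W_p}(1-x_u)\le\frac{k-1}2 .$$

On $[0,1]^N$, this implies the inequality in which the sum is multiplied by $2-\alpha$. The latter has the slacks $f_\alpha(G(p,q))$, and the proof of Theorem 5.1 applies. □

## 6. Concluding remarks.

The lower bound in Theorem 5.1 uses only the cycles $C_p$ and the packings $S_q$. Partial orders are relatively transitive, so the theorem also holds for the relatively transitive subdigraph polytope of the complete digraph [13, section 7.2]. It holds as well for the partition polytope of the complete graph, which coincides with the clique partitioning polytope.

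Our lower bounds concern linear formulations. They do not exclude a separation algorithm that is faster than the one in Corollary 3.5, since the matching polytope shows that such an algorithm can exist without a small formulation. We also do not know whether semidefinite formulations of polynomial size can reach some fixed $\alpha>0$.

We have made no attempt to optimize $\delta$, and the exact growth of the size between $\lambda=n^\delta$ and $\alpha=1$ remains open. So does the corresponding tradeoff for generalized $(k,q)$-cycles with $q\ge3$.
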